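\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\Win}{\mathcal{W}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\Xm}{X^{(m)}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{eg}{Example}
\newtheorem{remk}{Remark}

\title{``Noise against Noise'': Turning $n$ Noisy Prices into $o(\sqrt n)$ Noise-Free Ones in Conditionally Markov Volatility Models}
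\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for high-frequency prices are usually developed for noise-free data and then adapted to microstructure noise one at a time. This paper removes the noise from the data instead. From noisy prices recorded at frequency $n$, a randomized algorithm produces synthetic prices at frequency $m$. Their law is within $C\{\rho\log(e+1/\rho)\}^{1/2}$ in total variation of the law of exact prices, where $\rho=m/\sqrt n$. The bound holds jointly with the latent path outside a short set of times. It is uniform over multivariate models that, given an exogenous environment, are Markov and uniformly elliptic, with bounded drift, a bounded smooth diffusion coefficient of Brownian regularity in time, and a bounded jump rate. Leverage is allowed. The noise is conditionally independent and centered, with six moments and a regular, unknown covariance. Hence, when $m=o(\sqrt n)$, every noise-free test keeps its asymptotic size and power in these models. Noise-free central limit theorems for integrated volatility functionals hold unchanged, at rates arbitrarily close to $n^{1/4}$. We prove that $m=o(\sqrt n)$ is necessary for uniform approximation over this class. We also prove that no such reduction exists, however slowly $m$ grows, if volatility may depend arbitrarily on past prices.

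\medskip\noindent\emph{Keywords:} microstructure noise, nonlinear functionals, stochastic volatility matrix, Le Cam deficiency, pre-averaging, Bernoulli factory, stable convergence.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many statistical questions about asset prices concern an integrated functional
\begin{equation}\label{Sg}
S(g)=\int_0^1 g(c_t)\dd t
\end{equation}
of the spot volatility matrix $c$. When prices are observed exactly, a large theory is available. It includes efficient plug-in estimation \cite{jr13}, realized Laplace transforms \cite{tt12}, continuous-time regression \cite{ltt17}, principal component analysis \cite{ax19} and jackknife bias correction \cite{llx19}. There are also many tests for jumps and for the form of the volatility \cite{aj14}.

Transaction prices are noisy, and so each of these methods has to be rebuilt. Chen \cite{c24} collects the requests for such extensions and carries one out for smooth functionals (\ref{Sg}). That paper combines pre-averaging \cite{j09} with a new bias correction and new tuning ranges, and reaches the optimal rate $n^{1/4}$. It also gives a version with positive semidefinite plug-ins, whose formulas resemble the noise-free ones but whose rate is below $n^{1/5}$. A statistic that is not of this plug-in form needs another analysis.

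Behind these requests is a single question. Can noisy prices be converted into data on which \emph{every} noise-free method is valid, and how many such data can be obtained? For constant volatility, $n$ noisy prices carry the information of order $\sqrt n$ exact ones \cite{gj01}, so $\sqrt n$ is the most one can hope for.

We answer the question for the class of Section \ref{sec:model}. In that class, prices and volatility factors form a nondegenerate Markov process with finitely many jumps, given an exogenous environment. The noise is conditionally independent and has six moments.
\begin{itemize}
\item \textit{Noise can be removed} (Theorem \ref{thm:main}). For $m=o(\sqrt n)$, one algorithm produces synthetic prices at frequency $m$. With probability tending to one, they are the exact prices of a twin process. The twin has the same law as the true process and equals it outside a set of times of vanishing length.
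\item \textit{Noise-free theory transfers} (Corollary \ref{cor:transfer}). Tests keep their size and power. Estimators of (\ref{Sg}) keep their stable limits and their variance formulas, with $m$ as the sample size.
\item \textit{The threshold is sharp} (Theorem \ref{thm:sharp}). If $m/\sqrt n$ does not tend to zero, no algorithm has vanishing error uniformly over the class. This includes $m=\rho\sqrt n$ with an arbitrarily small constant $\rho$.
\item \textit{Memory must be restricted} (Theorem \ref{thm:memory}). Over general It\^o semimartingale volatilities, uniform conversion is impossible for every $m\to\infty$.
\end{itemize}

The algorithm adds noise. Over a window of length $\eta\asymp n^{-1/2}$, an average of noisy prices fluctuates \emph{less} around the chord of the price path than the exact price at the center of the window does. Gaussian noise with the missing covariance restores the right conditional law. Three difficulties stand in the way.
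\begin{itemize}
\item \textit{Unknown covariance}. The missing covariance depends on $c_t$. To be plugged in, an estimate would need error $o(m^{-1/2})$, whereas spot volatility can only be estimated with error $n^{-1/8}$. We do not estimate it. We sample from the unknown Gaussian law exactly, using a random number of nearby data windows.
\item \textit{Time variation}. Volatility moves while those windows are being read. A queueing bound shows that the sampler rarely looks far ahead.
\item \textit{Leverage}. Prices are not Gaussian given the volatility path. We condition on the latent state at the two ends of each window, and compare the path inside with a Brownian bridge.
\end{itemize}

The closest earlier work is by Rei\ss{} \cite{r11}. He proves that the noisy experiment is asymptotically equivalent to a Gaussian shift when the noise is Gaussian and the volatility is scalar, deterministic and smoother than Brownian motion. In that setting, a comparison with noise-free data can be read off from his result and \cite{gn02}. Our cosine statistics are of the kind used in \cite{r11} and its multivariate sequel \cite{bhmr14}. Mykland and Zhang \cite{mz09,mz16} relate exact and pre-averaged data to locally Gaussian models by contiguity, which simplifies the analysis of a given statistic. Plug-in results for estimated prices exist when the noise is a parametric function of trading covariates \cite{lxz16,cp21}. We know of no earlier reduction to noise-free data that covers diffusive volatility, leverage and unexplained noise.

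The sampler rests on the Bernoulli factory of Nacu and Peres \cite{np05} and on the Poisson thinning device of \cite{bpr06}. Rejection sampling has been used for approximate reductions between other statistical models in \cite{lbp24}. The lower bound is in the spirit of the nonequivalence example of \cite{bz98}.

The scope differs from that of \cite{c24}. We cover all procedures, but fewer signal models: price jumps of infinite activity and path-dependent diffusion coefficients are excluded. Our central limit theorems miss the rate $n^{1/4}$ by an arbitrarily slowly growing factor. The constants in the sampler are large, and we make no claim about finite-sample performance.

Section \ref{sec:model} gives the setting, Section \ref{sec:method} the algorithm, and Section \ref{sec:asymp} the results. Section \ref{sec:app} presents applications and Section \ref{sec:conclude} concludes. Formal assumptions and proofs are in the appendices.

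\section{Setting}\label{sec:model}
\subsection{Signal}
Let $\Env$ be a random element of a Polish space, called the environment. The state $Z=(X,V)\in\R^k$ consists of $d$ log-prices $X$ and $k-d\ge0$ hidden factors $V$. Given $\Env$, it is a c\`adl\`ag Markov process with
\begin{equation}\label{sde}
\mathrm{d}Z_t=b(t,Z_t)\dd t+a(t,Z_t)\dd W_t+\mathrm{d}J_t.
\end{equation}
Here $W$ is a $k$-dimensional Brownian motion, and $J$ is a piecewise constant process with finitely many jumps. The coefficients and the jump mechanism may depend on $\Env$. The volatility matrix $c_t$ is the upper left $d\times d$ block of $aa^\T(t,Z_t)$.

Assumption \ref{A-s} in Appendix \ref{sec:assump} bounds the ingredients by a constant $\Lambda\ge1$. Its features are as follows:
\begin{itemize}
\item $a$ is uniformly elliptic, smooth in the state, and $\frac12$-H\"older in time in mean square;
\item correlation between prices and hidden factors is allowed, but cannot be perfect;
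\item the environment need not be Markov, and may contain long-memory factors or volatility jumps of infinite activity.
\end{itemize}

\subsection{Noise}
We observe $Y_j=X_{j/n}+\varepsilon_j$. Given $(\Env,Z)$, the $\varepsilon_j$ are independent and centered, with bounded sixth moments. Their covariance is $\gamma_{j/n}$, where $\gamma_t=\gamma(t,Z_t)$ may also depend on $\Env$; see Assumption \ref{A-n}. The law of the noise is unknown and may be discrete. For example, the assumption holds for randomized rounding $Y_j=\alpha\lfloor X_{j/n}/\alpha+U_j\rfloor$ with independent uniform variables $U_j$ on $[0,1]$.

We write $\mathcal P_\Lambda$ for the class of models that satisfy both assumptions.

\subsection{Sampling}
The sample that we want to imitate is
\[
\Xm=(X_{t_0},\dots,X_{t_m}),\qquad t_i=i/m.
\]
The process is defined on $[-1,2]$, and $Y_j$ is observed for $-n\le j\le 2n$. The margins let us treat $t_0$ and $t_m$ like the other grid points. Only margins of length $O(n^{-1/2}\log n)$ are read.

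A \emph{denoiser} is a Markov kernel that maps $(Y_j)$ to a vector $\Xt=(\Xt_0,\dots,\Xt_m)$.

\subsection{Notations}
We write $\Law(U)$ for the law of $U$, $\preceq$ for the positive semidefinite order, and $|\Win|$ for the Lebesgue measure of a set. The total variation distance $\TV$ takes values in $[0,1]$, $\KL$ is the Kullback--Leibler divergence, and $H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. Unless stated otherwise, $C$ depends only on $d$ and $\Lambda$. We set
\[
\rho=m/\sqrt n,\qquad \tau(\rho)=\rho\log(e+1/\rho).
\]

\section{Methodology}\label{sec:method}
The denoiser has four steps:
\begin{enumerate}
\item[i.] place a central window around each $t_i$, followed by $K$ auxiliary windows;
\item[ii.] average the data in each central window;
\item[iii.] feed cosine averages from the auxiliary windows to an exact Gaussian sampler;
\item[iv.] add the sampler's output to the central average.
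\end{enumerate}

\subsection{Local averages}
Let $l=\lceil5\Lambda\sqrt n\rceil$, $\eta=l/n$ and $\kappa=1/(24\Lambda)$. The central windows are $I_i=[t_i-\eta/2,t_i+\eta/2)$ for $0\le i\le m$. The auxiliary windows are $I_i+r\eta$ for $1\le r\le K$, and $I_i+r\eta$ is given the number $iK+r$.

Each window $I$ contains exactly $l$ observations $Y^I_1,\dots,Y^I_l$. With $\psi_0=1$ and $\psi_f(u)=\sqrt2\cos(2\pi fu)$ for $f=1,2$, define
\begin{equation}\label{defA}
A^f_I=\frac1{l\sqrt\eta}\sum_{q=1}^l\psi_f(q/l)\,Y^I_q+\sqrt\kappa\,G^f_I,
\end{equation}
where the $G_I^f$ are independent simulated $\N(0,\I_d)$ vectors. A central window supplies $A^0_I$. An auxiliary window supplies the pair $(A^1_I,A^2_I)$.

Put
\[
\Gamma_t=\frac{\gamma_t}{l\eta}+\kappa\I_d,\qquad v_0=\frac1{12},\qquad v_1=\frac1{4\pi^2},\qquad v_2=\frac1{16\pi^2}.
\]
Consider a window $[s,s+\eta)$, and condition on $Z_s$ and $Z_{s+\eta}$. Let $\mu=(X_s+X_{s+\eta})/2$. Appendix \ref{apdx:main} makes the following approximations precise:
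\begin{gather*}
X_{s+\eta/2}\approx\N\big(\mu,\eta c_s/4\big),\qquad
\sqrt\eta\,A^0_I\approx\N\big(\mu,\eta(v_0c_s+\Gamma_s)\big),\\
(A^1_I,A^2_I)\approx\N(0,v_1c_s+\Gamma_s)\otimes\N(0,v_2c_s+\Gamma_s).
\end{gather*}
The central average therefore lacks the covariance $\eta(c_s/6-\Gamma_s)$.

\subsection{Exact sampling of the missing noise}
Let $\mathcal S$ be the compact set of pairs $S=(S^1,S^2)=(v_1c+\Gamma,\,v_2c+\Gamma)$ with
\begin{equation}\label{defS}
\Lambda^{-1}\I_d\preceq c\preceq\Lambda\I_d,\qquad \kappa\I_d\preceq\Gamma\preceq(12\Lambda)^{-1}\I_d.
\end{equation}
Since $l\eta\ge25\Lambda^2$, the pair $S_t$ built from $(c_t,\Gamma_t)$ lies in $\mathcal S$. The matrix $\beta(S)=c/6-\Gamma$ is a known linear function of $S$, and
\begin{equation}\label{betabounds}
(12\Lambda)^{-1}\I_d\preceq\beta(S)\preceq(\Lambda/6)\I_d.
\end{equation}
Write $Q_S=\N(0,S^1)\otimes\N(0,S^2)$.

\begin{prop}\label{prop:sampler}
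There are a randomized sequential procedure and constants $\lambda>0$, $M\ge1$, depending only on $d$ and $\Lambda$, with the following property. For every $S\in\mathcal S$, the procedure reads a random number $N$ of independent draws from $Q_S$ and returns a vector with law exactly $\N(0,\beta(S))$. Moreover $\E e^{\lambda N}\le M$.
\end{prop}

\subsection{Synthetic prices}
\begin{defn}\label{def:den}
Run the procedure of Proposition \ref{prop:sampler} once for each $i=0,\dots,m$, in this order. Run $i$ reads the pairs $(A^1_I,A^2_I)$ of consecutive auxiliary windows. It starts at the first unused window whose number exceeds $iK$. Call its output $\zeta_i$. If the windows run out, set all remaining outputs to zero. The synthetic prices are
\[
\Xt_i=\sqrt\eta\,\big(A^0_{I_i}+\zeta_i\big).
\]
\end{defn}

\subsection{Tuning parameters}
The only parameter still to be fixed is
\begin{equation}\label{defK}
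K=\lceil(2/\lambda)\log(2M/\rho)\rceil.
\end{equation}
There is $\rho_0\in(0,1]$, depending on $d$ and $\Lambda$, such that $(K+1)\eta\le1/m$ whenever $\rho\le\rho_0$. The windows are then disjoint. Let $\Win$ be the union of their interiors, and let
\[
\Out=\big(\Env,(Z_t)_{t\notin\Win}\big)
\]
be the latent information outside the windows. For $\rho>\rho_0$ the bounds below are trivial, and we take $\Xt=0$ and $\Win=\emptyset$.

\section{Asymptotics and Inference}\label{sec:asymp}
\subsection{Removal of noise}
\begin{thm}\label{thm:main}
For all $n,m\ge1$ we have $|\Win|\le C\tau(\rho)$. For every model in $\mathcal P_\Lambda$,
\begin{equation}\label{mainbound}
\TV\big(\Law(\Out,\Xt),\,\Law(\Out,\Xm)\big)\le C\sqrt{\tau(\rho)}.
\end{equation}
Consequently, an extension of the probability space carries a process $Z'=(X',V')$ such that $(\Env,Z')$ has the law of $(\Env,Z)$, $Z'_t=Z_t$ for all $t\notin\Win$, and
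\[
\PP\big(\Xt_i=X'_{t_i}\text{ for all }0\le i\le m\big)\ge1-C\sqrt{\tau(\rho)}.
\]
\end{thm}

The presence of $\Out$ in (\ref{mainbound}) matters because $S(g)$ is random. It ties the synthetic prices to the volatility path that actually occurred.

\subsection{Transfer of limit theorems}
The bounds in $\mathcal P_\Lambda$ need only hold locally, and the drift may be path dependent. The next definition covers both extensions.

\begin{defn}\label{def:adm}
A model $P$ with c\`adl\`ag $Z$ is \emph{admissible} if the following holds for every $\epsilon>0$. There are $\Lambda$, a model $P'\in\mathcal P_\Lambda$, and a probability density $f(\Env,Z)$ with respect to $P'$, such that for all $n$ the laws of $(\Env,Z,Y)$ under $P$ and under $f\cdot P'$ are within $\epsilon$ in total variation.
\end{defn}

We call $\Theta$ a \emph{regular target} in two cases. The first is that $\Theta$ is a function of $\Env$, for instance a model parameter. The second is that $\Theta=\int_0^1g(Z_t,c_t)\dd t$, where $g$ is locally Lipschitz on an open set that almost surely contains the closure of $\{(Z_t,c_t):t\in[0,1]\}$.

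\begin{corol}\label{cor:transfer}
Let $m=m_n\to\infty$ with $m=o(\sqrt n)$. There is one sequence of denoisers, not depending on the model, such that under every admissible model:
\begin{enumerate}
\item[(a)] $\TV(\Law(\Out,\Xt),\Law(\Out,\Xm))\to0$. In particular, the rejection probabilities of any test on $\Xt$ and on $\Xm$ differ by $o(1)$.
\item[(b)] Let $\Theta$ be a regular target. Let $T_m$ and $R_m$ be vector- and matrix-valued statistics with $\|R_m(\Xm)\|=O_p(\sqrt m)$. Suppose that $R_m(\Xm)[T_m(\Xm)-\Theta]$ converges stably in law with respect to $\sigma(\Env,Z)$. Then $R_m(\Xt)[T_m(\Xt)-\Theta]$ converges stably to the same limit.
\end{enumerate}
\end{corol}

The matrix $R_m$ may be a deterministic rate or a studentizing factor, so feasible confidence intervals are covered. At a fixed confidence level, the order $n^{-1/4}$ itself is attained by taking $\rho$ small and fixed.

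\begin{corol}\label{cor:rate}
Consider a model in $\mathcal P_\Lambda$ and a Lipschitz function $g$. If an estimator satisfies $\PP(\|T(\Xm)-S(g)\|>u)\le\alpha$, then
\[
\PP\big(\|T(\Xt)-S(g)\|>u+n^{-1/4}\big)\le\alpha+C_g\sqrt{\tau(\rho)},
\]
where $C_g$ depends only on $d$, $\Lambda$ and the Lipschitz constant of $g$.
\end{corol}

\subsection{Limits of the reduction}
Define the Le Cam deficiency of the noisy data with respect to the exact data by
\[
\delta_\Lambda(n,m)=\inf_{\text{denoisers}}\ \sup_{P\in\mathcal P_\Lambda}\TV\big(\Law(\Xt),\Law(\Xm)\big).
\]

\begin{thm}\label{thm:sharp}
Let $\Lambda\ge d(d+2)(d+4)$. Then $\delta_\Lambda(n,m_n)\to0$ if and only if $m_n=o(\sqrt n)$. More precisely, if $\liminf m_n/\sqrt n\ge\rho_*\in(0,1]$, then $\liminf\delta_\Lambda(n,m_n)\ge c_0\rho_*^{9/2}$ for an absolute constant $c_0>0$.
\end{thm}

The lower bound uses only deterministic $\frac12$-H\"older volatility and Gaussian noise. For small $\rho_*$ it cannot be explained by a lack of information about constant volatility. Exact returns reveal how a narrow oscillation of volatility is split by a grid point, and noise blurs that split.

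Finally, consider $d=1$, independent $\N(0,1)$ noise, and
\begin{equation}\label{memory}
X_t=\int_{-1}^t\sqrt{c_s}\dd W_s,\qquad c_t=1+(t-t_*)_+\,f(X_{t_*}),\qquad t_*=\lceil m/2\rceil/m,
\end{equation}
where $f:\R\to\{0,1\}$ is a Borel function. The volatility is adapted, Lipschitz in time, and between $1$ and $3$. It is thus an It\^o semimartingale with bounded characteristics, as in \cite{c24,jr13}.

\begin{thm}\label{thm:memory}
For all $n\ge1$, $m\ge2$ and every denoiser, the models (\ref{memory}) satisfy
\[
\sup_f\TV\big(\Law(\Xt),\Law(\Xm)\big)\ge\tfrac12-C/m,
\]
where $C$ is an absolute constant.
\end{thm}

\section{Applications}\label{sec:app}
\subsection{Volatility functionals and PCA}
Let $T_m$ be the bias-corrected estimator of $S(g)$ in \cite{jr13}, for a real-valued $g$. Under the assumptions of that paper, $\sqrt m\,[T_m(\Xm)-S(g)]$ converges stably to a centered mixed Gaussian law with variance
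\[
V(g)=\int_0^1\sum_{j,j',q,q'}\partial_{jj'}g(c_t)\,\partial_{qq'}g(c_t)\,\big(c_t^{jq}c_t^{j'q'}+c_t^{jq'}c_t^{j'q}\big)\dd t.
\]
If the model is also admissible and $m=o(\sqrt n)$, Corollary \ref{cor:transfer} gives the same limit for $\sqrt m\,[T_m(\Xt)-S(g)]$. The spot estimates in $T_m(\Xt)$ are truncated sums of outer products, so they are positive semidefinite. Neither the bias correction nor $V(g)$ involves the noise. Every rate $o(n^{1/4})$ is available, compared with rates below $n^{1/5}$ for the positive semidefinite version in \cite{c24}.

Eigenvalues are Lipschitz functions of $c_t$. In admissible models, the theory of realized eigenvalues in \cite{ax19} therefore transfers in the same way. So do the limit theorems for the Laplace transform at a fixed argument \cite{tt12} and for the jackknife \cite{llx19}, whenever their hypotheses hold for $X$. No new calculation is needed in any of these cases.

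\subsection{More examples}
\begin{eg}[Leverage]
Suppose $Z$ is a Markov process that stays almost surely in a compact subset of an open domain over $[-1,2]$. Suppose that on this domain the drift and the jump intensity are locally bounded, and $aa^\T$ is smooth and positive definite. Modifying the coefficients outside a large compact set shows that the model is admissible, for noise as in Assumption \ref{A-n}. This covers the Heston model under the Feller condition with imperfect correlation, and its multifactor and co-jump versions.
\end{eg}

\begin{eg}[Exogenous and long-memory volatility]
Let $a(t,z)=\bar a(\xi_t,z)$, where $\bar a$ satisfies Assumption \ref{A-s}(i) and is Lipschitz in $\xi$ uniformly in $z$. Take the path of $\xi$ as the environment. The time regularity in Assumption \ref{A-s}(ii) holds if $\E\sup_{t\in[s,s+h]}\|\xi_t-\xi_s\|^2=O(h)$. This is true for It\^o semimartingales with bounded characteristics, and for fractional Brownian motion with Hurst index at least $1/2$. Inference under noise and long memory is posed as open in \cite{c24}. When the long-memory factor is exogenous, Corollary \ref{cor:transfer} reduces it to the noise-free problem.
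\end{eg}

\begin{eg}[Tests and the bootstrap]
The bound (\ref{mainbound}) is uniform over $\mathcal P_\Lambda$ and is preserved by further randomization. Thus any test for jumps or for a volatility specification, including a bootstrap test, keeps its asymptotic size. It also keeps its power along every sequence of alternatives in $\mathcal P_\Lambda$. The test statistic need not be smooth.
\end{eg}

\section{Conclusion}\label{sec:conclude}
In nondegenerate conditionally Markov models with finitely many jumps, microstructure noise reduces the usable sample size from $n$ to $o(\sqrt n)$. At that size the whole noise-free theory remains available, and no larger order is possible uniformly over the class. Some restriction on how volatility remembers past prices is unavoidable.

We have not treated price jumps of infinite activity, rough volatility, serially dependent noise or asynchronous trading. It would also be useful to find a sampler with small constants.

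\appendix
\section{Assumptions}\label{sec:assump}
All coefficients are jointly measurable in $(\Env,t,z)$, and the initial law of $Z$ is arbitrary.

\begin{assumption}[signal]\label{A-s}
We have $d\le k\le\Lambda$. Given $\Env$, $Z$ is a Markov process that solves (\ref{sde}) when started from any $(s,z)$.
\begin{enumerate}
\item[(i)] $\|b\|\le\Lambda$ and $\Lambda^{-1}\I_k\preceq aa^\T\preceq\Lambda\I_k$. The $k\times k$ matrix $a$ is $\mathcal C^3$ in $z$, with derivatives of orders one to three bounded by $\Lambda$.
\item[(ii)] There are $\Env$-measurable variables $\omega(s,h)$ with $\E\,\omega(s,h)\le\Lambda h$ such that, for all $z$ and $t\in[s,s+h]$,
\[
\|a(t,z)-a(s,z)\|^2\le\omega(s,h),\qquad \PP\big(J\text{ jumps in }(s,s+h]\mid\Env,Z_s=z\big)\le\omega(s,h).
\]
\end{enumerate}
\end{assumption}

\begin{assumption}[noise]\label{A-n}
Given $(\Env,Z)$, the $\varepsilon_j$ are independent, with mean zero, covariance $\gamma_{j/n}$, and sixth absolute moment at most $\Lambda$. Here $\gamma_t=\gamma(t,Z_t)$ satisfies $0\preceq\gamma_t\preceq\Lambda\I_d$ and $\E\|\gamma_t-\gamma_s\|^2\le\Lambda|t-s|$.
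\end{assumption}

By splitting according to whether a jump occurs, we get $\E[1\wedge\|Z_t-Z_s\|^2]\le C|t-s|$. Since $a$ is bounded and Lipschitz in $z$, it follows that
\begin{equation}\label{reg}
\E\big[1\wedge\|Z_t-Z_s\|^2+\|c_t-c_s\|^2+\|S_t-S_s\|^2\big]\le C|t-s|.
\end{equation}

\section{Theoretical preliminaries for proofs}\label{apdx:prelim}
We use the following standard facts.

I. $H$ is a metric that does not increase under Markov kernels. We have $\TV\le H$, $H^2\le2\TV$ and $H^2\le\KL$. If two joint laws have the same first marginal, their $H^2$ is the mean of the conditional values of $H^2$.

II. Suppose two Markov chains have the same initial law, and their $j$th kernels satisfy $H^2\le h_j$ at every state. Then the laws of the paths satisfy $H^2\le\sum_jh_j$. This follows by integrating the Hellinger affinity backwards. Product measures are a special case.

III. For Gaussian laws whose covariances have eigenvalues in a fixed compact subset of $(0,\infty)$, $\KL(\N(\mu,\Sigma),\N(\mu',\Sigma'))\le C(\|\mu-\mu'\|^2+\|\Sigma-\Sigma'\|^2)$.

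IV. (Nacu and Peres \cite[Theorem 2 and Proposition 21]{np05}.) Let $I\subset(0,1)$ be a closed interval and $\phi:I\to(0,1)$ real analytic. One algorithm turns independent coins of unknown probability $p\in I$ into a coin of probability $\phi(p)$. The number of coins it uses has an exponential tail, uniformly in $p\in I$.

V. Suppose a procedure makes a number of calls that has an exponential tail. Suppose the cost of each call has a uniform exponential tail given the past. Then the total cost has an exponential tail. Indeed, a total above $j$ requires either more than $\epsilon j$ calls or a cost above $j$ for the first $\lfloor\epsilon j\rfloor$ calls. For small $\epsilon$, Chernoff's bound applies to the second event.

\medskip
We also need two lemmas. In both, $G$ is a standard Gaussian vector with density $\varphi$, and constants may depend on its dimension.

\begin{lem}\label{lem:clt}
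Let $\xi_1,\dots,\xi_l$ be independent centered vectors with $\E\|\xi_q\|^6\le L$, independent of $G$. Let $\bar\xi=l^{-1/2}\sum_q\xi_q$. Then
\[
H^2\big(\Law(\bar\xi+\sqrt\kappa G),\,\N(0,\operatorname{Cov}\bar\xi+\kappa\I)\big)\le C_{L,\kappa}/l.
\]
\end{lem}
\begin{proof}
Rescale so that $\kappa=1$, and put $h=l^{-1/2}$. Replace the $\xi_q$ one at a time by centered Gaussian vectors with the same covariances. By Fact I, it suffices to prove $H(\Law(h\xi+G),\Law(h\xi'+G))\le Ch^3$ for one vector $\xi$ and its Gaussian counterpart $\xi'$.

The density of $h\xi+G$ relative to $\varphi$ is $r(x)=\E\exp(h\xi\cdot x-h^2\|\xi\|^2/2)$. Write $r=r_1+r_2$ according to whether $\|h\xi\|\le1$ or not. Then $\int r_2\varphi\le Lh^6$.

The Hermite expansion of $x\mapsto\exp(y\cdot x-\|y\|^2/2)$ has orthogonal terms in $L^2(\varphi)$. The $j$th term is homogeneous of degree $j$ in $y$, with squared norm $\|y\|^{2j}/j!$. If $\|y\|\le1$, the sum of the terms with $j\ge3$ has norm at most $\|y\|^3$. If $\|y\|>1$, the sum of those with $j\le2$ has norm at most $3\|y\|^3$. Hence $\|r_1-p\|_{L^2(\varphi)}\le Ch^3$, where $p$ is the expectation of the terms with $j\le2$ at $y=h\xi$.

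The function $p$ depends only on $\operatorname{Cov}\xi$. So the same bounds, with the same $p$, hold for the decomposition $r'=r_1'+r_2'$ associated with $\xi'$. Also $r'\ge\det(\I+h^2\operatorname{Cov}\xi)^{-1/2}\ge1/C$. Passing from $r$ to $r'$ through $r_1$ and $r_1+r_2'$ gives
\[
(\sqrt r-\sqrt{r'})^2\le3\big[r_2+r_2'+(r_1-r_1')^2/r'\big].
\]
The integral of the right side against $\varphi$ is at most $Ch^6$.
\end{proof}

\begin{lem}\label{lem:map}
Let $R:\R^k\to\R^k$ be $\mathcal C^1$, and put $\bar R(x)=\|R(x)\|+\sup_{\|y\|\le2}\|\nabla R(x+y)\|$, with the operator norm. Then
\[
H^2\big(\Law(G+R(G)),\Law(G)\big)\le C\big(\E\bar R(G)^4\big)^{1/2}.
\]
\end{lem}
\begin{proof}
Let $\Phi(x)=x+R(x)$. Let $D$ be the set of $x$ such that $\|R(x)\|\le1/2$ and $\|\nabla R\|\le1/2$ on the closed unit ball around $x$. If $x,x'\in D$ and $\Phi(x)=\Phi(x')$, then $\|x-x'\|\le1$, and hence $\|x-x'\|\le\|x-x'\|/2$. So $\Phi$ is injective on $D$.

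If $\bar R(y)\le1/4$, then $y\in D$. Moreover, $x\mapsto y-R(x)$ is then a contraction of the closed ball of radius $1/2$ around $y$, and its fixed point lies in $D$. Thus $y\in\Phi(D)$ as well. It follows that
\[
\PP(G\notin D)+\PP(G\notin\Phi(D))\le32\,\E\bar R(G)^2.
\]

Now compare the law of $\Phi(G)$ on $\{G\in D\}$ with the law of $G$ on $\Phi(D)$. By change of variables, their squared Hellinger distance is
\[
\E\big[\mathbf 1_D(G)\big(1-\sqrt{L(G)}\big)^2\big],\qquad L(x)=\frac{\varphi(\Phi(x))\det\nabla\Phi(x)}{\varphi(x)}.
\]
On $D$ we have $|\log L(x)|\le C\bar R(x)(1+\|x\|)$ and $\log L(x)\le C+\|x\|/2$. Therefore $|1-\sqrt{L(x)}|\le C\bar R(x)(1+\|x\|)e^{\|x\|/4}$. The Cauchy--Schwarz and triangle inequalities finish the proof.
\end{proof}

\section{Derivation for Proposition \ref{prop:sampler}}\label{apdx:sampler}
Call $p:\mathcal S\to[0,1]$ \emph{simulable} if a coin of probability $p(S)$ can be generated from draws of $Q_S$ and external randomness, with a number of draws whose tail is exponential uniformly in $S$. Call a continuous $h:\mathcal S\to\R$ \emph{accessible} if $\frac12+h/L$ is simulable for some $L\ge4(1\vee\sup|h|)$. Mixing with a fair coin allows $L$ to be increased.

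\subsection{Accessible functions}
Accessible functions form an algebra containing the constants. A random choice between two coins gives sums, and complementing a coin changes the sign. For products, two independent coins of probabilities $\frac12+h/L$ and $\frac12+h'/L'$ agree with probability $\frac12+2hh'/(LL')$. By Facts IV and V, $\phi\circ h$ is accessible if $h$ is accessible and $\phi$ is real analytic on $[\min h,\max h]$.

Fix $u\ne0$ and $f\in\{1,2\}$, and let $(A^1,A^2)\sim Q_S$. The probability of $\{|u\cdot A^f|\le1\}$ stays in a compact subinterval of $(0,1)$, and $u^\T S^fu$ is a real analytic function of that probability. So $u^\T S^fu$ is accessible. By polarization, so are the entries of $S^1$ and $S^2$, and hence those of $\beta(S)$. By Cramer's rule and (\ref{betabounds}), the entries of $\beta(S)^{-1}$ are accessible too.

For $x\ne0$ define
\[
p_x(S)=\frac{x^\T\big(\beta(S)^{-1}-\Lambda^{-1}\I_d\big)x}{24\Lambda\|x\|^2}\in\Big[\frac5{24\Lambda^2},\frac12\Big].
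\]
This is a linear combination of $d^2$ fixed accessible functions, with coefficients in $[-1,1]$. Let $L$ be a common constant for these functions. A mixture of their coins, the complements of those coins, and a fair coin has probability $\frac12+p_x/(d^2L)$. Only the mixing weights depend on $x$. Apply Fact IV with $\phi(p)=d^2L(p-\frac12)$. It shows that $p_x$ is simulable, with a tail bound uniform in $x$ and $S$.

\subsection{Rejection sampling}
Draw $x\sim\N(0,\Lambda\I_d)$, and then a Poisson variable with mean $12\Lambda\|x\|^2$. Generate that many $p_x$-coins. Accept $x$ if all of them are zero, and otherwise start again.

Given $x$, the acceptance probability is
\[
\exp\big(-12\Lambda\|x\|^2p_x\big)=\exp\Big(-\tfrac12x^\T\big(\beta^{-1}-\Lambda^{-1}\I_d\big)x\Big).
\]
So the accepted vector has law $\N(0,\beta)$. Each round succeeds with probability $(\det\beta/\Lambda^d)^{1/2}\ge(12\Lambda^2)^{-d/2}$. The Poisson variable has an exponential tail, because $\|x\|^2$ does. Two applications of Fact V give $\E e^{\lambda N}\le M$. \qed

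\section{Derivation for Theorem \ref{thm:main}}\label{apdx:main}
We may assume $\rho\le\rho_0$. By (\ref{defK}) and $\eta\le6\Lambda/\sqrt n$,
\begin{equation}\label{size}
|\Win|=(m+1)(K+1)\eta\le C\tau(\rho),\qquad e^{-\lambda K/2}\le\rho,\qquad Me^{-\lambda K}\le\tfrac12.
\end{equation}
Note also that $1/l\le\eta\le1$.

\subsection{Properties of a single window}
Fix $\Env$ and a window $[s,s+\eta)$, and start $Z$ from $Z_s=z$. Let $a_0=a(s,z)$, let $\sigma_0$ be its first $d$ rows, and let $c_s=\sigma_0\sigma_0^\T$. Put
\[
\varpi=\eta+\omega(s,\eta),\qquad U_u=\eta^{-1/2}(Z_{s+\eta u}-z),\quad u\in[0,1].
\]
Write $U^X$ for the first $d$ coordinates of $U$. The observation times are $s+\eta u_q$, with $u_q\in[(q-1)/l,q/l)$. With independent $\N(0,\Gamma_s)$ vectors $\chi^f$, define
\[
T^0=\frac1l\sum_qU^X_{u_q}-\frac12U^X_1+\chi^0,\qquad T^f=\frac1l\sum_q\psi_f(q/l)U^X_{u_q}+\chi^f\quad(f=1,2).
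\]

\begin{lem}\label{lem:window}
Uniformly in $z$, and for $F=\{0\}$ or $F=\{1,2\}$,
\begin{align}
H^2\Big(\Law\big(U_1,(T^f)_{f\in F}\big),\ \Law(U_1)\otimes\bigotimes_{f\in F}\N(0,v_fc_s+\Gamma_s)\Big)&\le C\varpi,\label{w1}\\
H^2\Big(\Law\big(U_1,\,U^X_{1/2}-\tfrac12U^X_1\big),\ \Law(U_1)\otimes\N(0,c_s/4)\Big)&\le C\varpi.\label{w2}
\end{align}
\end{lem}
\begin{proof}
\emph{Jumps and drift.} Let $Z^\circ$ solve $\mathrm dZ^\circ_t=b(t,Z_t)\dd t+a(t,Z^\circ_t)\dd W_t$ with $Z^\circ_s=z$. It equals $Z$ before the first jump, so the two path laws are within $\omega(s,\eta)$ in total variation. By Girsanov's theorem, the law of $Z^\circ$ is within $C\eta$ in $\KL$ of the law of the driftless solution. By Fact I we may therefore assume that
\[
\mathrm dU_u=\alpha(u,U_u)\dd B_u,\qquad \alpha(u,x)=a(s+\eta u,z+\sqrt\eta\,x),
\]
for a standard Brownian motion $B$ on $[0,1]$. The $x$-derivatives of $\alpha$ of orders one to three are bounded by $C\sqrt\eta$, and $\|\alpha(u,x)-a_0\|\le C\sqrt\varpi\,(1+\|x\|)$. In particular,
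\begin{equation}\label{L2}
\E\sup_{u\le1}\|U_u-a_0B_u\|^2\le C\varpi.
\end{equation}

\emph{The endpoint and the bridge.} Let $G=B_1$ and $B^\circ_u=B_u-uG$, which are independent. We claim that
\begin{equation}\label{star}
H^2\big(\Law(U_1,B^\circ),\ \N(0,a_0a_0^\T)\otimes\Law(B^\circ)\big)\le C\varpi.
\end{equation}
For $y\in\R^k$, let $U^y$ solve $\mathrm dU^y=\alpha(u,U^y)(\mathrm dB+y\dd u)$ with $U^y_0=0$. It has a version that is $\mathcal C^2$ in $y$, and its derivatives solve the differentiated equations \cite[Section 4.6]{k90}.

Write $U_1=\mathsf F(B)$ for the solution map. By the Cameron--Martin theorem and pathwise uniqueness, $U_1^y=\mathsf F(B^\circ+(G+y)\,\mathrm{id})$ almost surely for each $y$. By Fubini's theorem, for almost every $B^\circ$ the map $x\mapsto\mathsf F(B^\circ+x\,\mathrm{id})$ agrees almost everywhere with a $\mathcal C^2$ map $\Phi$. Moreover, almost surely $\Phi(G+y)=U^y_1$ for all $y$. Set $R(x)=a_0^{-1}\Phi(x)-x$, so that
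\[
R(G+y)=a_0^{-1}\int_0^1\big(\alpha(u,U^y_u)-a_0\big)(\mathrm dB_u+y\dd u).
\]
The first two derivatives $D=\partial_yU^y$ and $D'=\partial_y^2U^y$ start at zero and satisfy
\begin{align*}
\mathrm dD&=\alpha\dd u+\partial\alpha[D]\,(\mathrm dB+y\dd u),\\
\mathrm dD'&=2\,\partial\alpha[D]\dd u+\big(\partial^2\alpha[D,D]+\partial\alpha[D']\big)(\mathrm dB+y\dd u),
\end{align*}
with the first term of the second equation symmetrized. Apply the Burkholder--Davis--Gundy and Gronwall inequalities for $\|y\|\le3$. They show that $U^y$ and $D$ are bounded in every $L^p$. They also show that $R(G+y)$, $D_1-a_0$ and $D_1'$ have $L^p$ norms at most $C_p\sqrt\varpi$. Here $\nabla R(G+y)=a_0^{-1}(D_1-a_0)$ and $\nabla^2R(G+y)=a_0^{-1}D_1'$.

Sobolev's embedding with $p>k\vee4$ now gives $\E\bar R(G)^4\le C\varpi^2$. Applying Lemma \ref{lem:map} conditionally on $B^\circ$, and then Jensen's inequality, proves (\ref{star}).

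\emph{Proof of (\ref{w1}).} Put $\bar T^f=\sigma_0\int_0^1\psi_f(u)B^\circ_u\dd u+\chi^f$. We have $\int_0^1u\psi_0=\frac12$, and $\int_0^1u\psi_f=0$ for $f=1,2$. Hence (\ref{L2}) and a Riemann sum bound give
\[
\E\|T^f-\bar T^f\|^2\le C(\varpi+1/l)\le C\varpi.
\]
Given $B$, the vectors $(T^f)_{f\in F}$ and $(\bar T^f)_{f\in F}$ are Gaussian with the same covariance, which is at least $\kappa\I$. By Facts I and III, replacing $T$ by $\bar T$ costs $C\varpi$ in $H^2$.

Integration by parts gives
\[
\int_0^1B^\circ_u\dd u=\int_0^1(\tfrac12-u)\dd B_u,\qquad \int_0^1\psi_f(u)B^\circ_u\dd u=-\int_0^1\frac{\sqrt2\sin(2\pi fu)}{2\pi f}\dd B_u\quad(f=1,2).
\]
So $(\bar T^f)_{f\in F}$ has the product Gaussian law in (\ref{w1}). It is a randomization of $B^\circ$. Use (\ref{star}) once for the joint law and once for the marginal law of $U_1$. This proves (\ref{w1}).

\emph{Proof of (\ref{w2}).} Apply the marginal form of (\ref{star}) to each half of the window. The law of $U_{1/2}$ is within $C\varpi$ in $H^2$ of $\N(0,a_0a_0^\T/2)$. Given $U_{1/2}=x$, the law of $U_1-U_{1/2}$ is within $C\varpi$ of $\N(0,\alpha\alpha^\T(\frac12,x)/2)$. By Fact III it is then within $C\varpi(1+\|x\|^2)$ of $\N(0,a_0a_0^\T/2)$.

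Thus the two half-increments are jointly within $C\varpi$ of two independent $\N(0,a_0a_0^\T/2)$ vectors. For such vectors, half their difference is independent of their sum and has covariance $a_0a_0^\T/4$. Replacing the Gaussian law of the sum by $\Law(U_1)$ gives (\ref{w2}).
\end{proof}

\subsection{Gaussian approximation of all windows}
Let $\mathcal A$ be the collection of statistics (\ref{defA}) supplied by all the windows. Let $s_i$ be the left endpoint of $I_i$, and put $\mu_i=(X_{s_i}+X_{s_i+\eta})/2$.

Define a law $\mathbb G$ for $(\Out,\mathcal A)$ as follows. The variable $\Out$ has its true law. Given $\Out$, the windows are independent, and
\[
A^0_{I_i}\sim\N\big(\mu_i/\sqrt\eta,\ v_0c_{s_i}+\Gamma_{s_i}\big),\qquad (A^1_I,A^2_I)\sim Q_{S_s}\ \text{ for an auxiliary }I=[s,s+\eta).
\]
These parameters are functions of $\Out$, because $\Win$ does not contain the endpoints of the windows. We show that
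\begin{equation}\label{gauss}
H^2\big(\Law(\Out,\mathcal A),\mathbb G\big)\le C|\Win|.
\end{equation}

First condition on $(\Env,Z)$. The noise contributions of different windows are then independent. In a window $[s,s+\eta)$, apply Lemma \ref{lem:clt} to the vectors $\xi_q=(\psi_f(q/l)\varepsilon^I_q/\sqrt{l\eta})_{f\in F}$. Since $l\ge5$, we have $l^{-1}\sum_q\psi_f(q/l)\psi_{f'}(q/l)=\mathbf 1_{\{f=f'\}}$. With Fact III, the noise contribution, including $\sqrt\kappa G_I^f$, is within
\[
C\Big(\frac1l+\frac1l\sum_q\|\gamma_{s+\eta u_q}-\gamma_s\|^2\Big)
\]
in $H^2$ of independent $\N(0,\Gamma_s)$ vectors. The expectation of this bound is at most $C\eta$. By Facts I and II, we can make this replacement in all windows at total cost $C|\Win|$.

After the replacement, $A^0_{I_i}=\mu_i/\sqrt\eta+T^0$. Also $A^f_I=T^f$ for $f=1,2$, because $\sum_q\psi_f(q/l)=0$.

Now condition on $\Env$ only, and generate the variables in time order. Between windows, generate the path of $Z$. In a window, generate $Z_{s+\eta}$ and the statistics from $Z_s$. By the Markov property, this defines a Markov chain. Replace each window kernel by the product kernel in (\ref{w1}). The transition of $Z$ is unchanged, so the resulting law is $\mathbb G$. Fact II and $\E\varpi\le C\eta$ prove (\ref{gauss}).

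\subsection{The queue}
Work under $\mathbb G$ and condition on $\Out$. The central statistics are independent of everything that the sampler reads.

Consider the \emph{ideal} version of Definition \ref{def:den}. In it, every pair read by run $i$ is replaced by a fresh draw from $Q_{S_{s_i}}$. Suppose for now that the supply of windows is unlimited. By Proposition \ref{prop:sampler}, the outputs are then independent with
\begin{equation}\label{ideal}
\zeta_i\sim\N\big(0,\ c_{s_i}/6-\Gamma_{s_i}\big).
\end{equation}
The numbers of reads $N_i$ are independent, and $\E[e^{\lambda N_i}\mid\Out]\le M$.

Run $i$ starts at window $iK+D_i+1$, where $D_0=0$ and $D_{i+1}=(D_i+N_i-K)_+$. Therefore
\[
D_i+N_i=\max_{0\le j\le i}\big(N_j+\dots+N_i-(i-j)K\big).
\]
By (\ref{size}), $\E[e^{\lambda(D_i+N_i)}\mid\Out]\le\sum_{j\ge0}M^{j+1}e^{-\lambda jK}\le2M$. It follows that
\begin{equation}\label{reads}
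\PP(\text{run $i$ reads window }iK+r\mid\Out)\le2Me^{-\lambda r}.
\end{equation}
The actual supply is exceeded only if $D_m+N_m>K$, which has probability at most $2Me^{-\lambda K}$. So limiting the supply changes the ideal law by at most $Ce^{-\lambda K}$ in $H^2$.

We now compare the ideal version, with limited supply, to the actual algorithm under $\mathbb G$. Both make at most $(m+1)K$ reads. In both, the current run and the next window are determined by earlier reads and external randomness. No window is read twice, so each new read is independent of the past.

Let $s(j)$ be the left endpoint of auxiliary window $j$. Apply the chain rule for $\KL$, with expectations under the ideal law. With Fact III and (\ref{reads}), it gives
\[
\KL(\text{ideal},\text{actual}\mid\Out)\le C\sum_{i=0}^m\ \sum_{r=1}^{(m+1-i)K}e^{-\lambda r}\,\|S_{s(iK+r)}-S_{s_i}\|^2.
\]
We have $s(iK+r)-s_i\le r\eta+(r/m)\mathbf 1_{\{r>K\}}$. By (\ref{reg}) and (\ref{size}), the expectation of the right side is at most
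\[
C\Big(m\eta+\sum_{r>K}re^{-\lambda r}\Big)\le C\big(m\eta+e^{-\lambda K/2}\big)\le C\rho.
\]
Hence, at cost $C\rho$ in $H^2$, we may take the $\zeta_i$ as in (\ref{ideal}), independent of each other and of the central statistics given $\Out$.

\subsection{Completion of the proof}
After these replacements, the $\Xt_i$ are independent given $\Out$. They are Gaussian with mean $\mu_i$ and covariance
\[
\eta\big(c_{s_i}/12+\Gamma_{s_i}+c_{s_i}/6-\Gamma_{s_i}\big)=\eta\,c_{s_i}/4.
\]
Call this joint law $\mathbb G^*$. We have shown that $H^2(\Law(\Out,\Xt),\mathbb G^*)\le C\tau(\rho)$.

On the other hand, $X_{t_i}=\mu_i+\sqrt\eta\,(U^X_{1/2}-\frac12U^X_1)$ in window $I_i$. Repeat the Markov chain argument for (\ref{gauss}), using (\ref{w2}) in the central windows. It gives $H^2(\Law(\Out,\Xm),\mathbb G^*)\le C(m+1)\eta\le C\rho$. The triangle inequality and $\TV\le H$ prove (\ref{mainbound}).

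To construct the twin, work conditionally on $\Out$. Couple $\Xt$ maximally with a vector that has the conditional law of $\Xm$. Then complete this vector to a path $Z'$, using the conditional law of $Z$ given $(\Out,\Xm)$. \qed

\section{Derivation for Corollaries \ref{cor:transfer} and \ref{cor:rate}}
\begin{proof}[Proof of Corollary \ref{cor:transfer}]
The classes $\mathcal P_\Lambda$ increase with $\Lambda$, and $\tau(m_n/\sqrt n)\to0$. Choose $\Lambda_n\to\infty$ so slowly that both bounds of Theorem \ref{thm:main} for $\Lambda_n$ tend to zero, and use the corresponding denoisers. Then (a) holds in every $\mathcal P_\Lambda$. Also $|\Win|\to0$ and $m\eta\le|\Win|$.

We first record an approximation property. Any integrable function of $(\Env,Z)$ can be approximated in $L^1$ by bounded functions $f_0(\Env,Z_{u_1},\dots,Z_{u_p})$ that are continuous in the $Z$ arguments. Move each $u_j\in\Win$ to the right endpoint of its window. This gives $\Out$-measurable variables $f_n$, bounded by $\sup|f_0|$. By right continuity, $f_n\to f_0$ almost surely.

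Let $P'$ and $f$ be as in Definition \ref{def:adm}, and approximate $f$ in this way under $P'$. For any measurable $\Psi$ with values in $[0,1]$,
\[
\big|\E'\big[f\,\Psi(\Out,\Xt)-f\,\Psi(\Out,\Xm)\big]\big|\le\|f-f_n\|_{L^1(P')}+2\sup|f_0|\cdot\TV',
\]
where $\TV'\to0$ is the distance in (a) under $P'$. Let $n\to\infty$, then let $f_0\to f$, and finally let $\epsilon\to0$. This proves (a).

For (b), we show that there are $\Out$-measurable $\Theta_n$ with $\sqrt m\,(\Theta-\Theta_n)\to0$ in probability. This is trivial if $\Theta$ is a function of $\Env$. Otherwise, outside an event of arbitrarily small probability, the path of $(Z,c)$ stays in a fixed compact subset of the domain of $g$. We may thus assume that $g$ is bounded and globally Lipschitz. Under $P'$, define $\Theta_n$ by freezing $(Z,c)$ at the left endpoint of each window. By (\ref{reg}),
\begin{equation}\label{freeze}
\E'\|\Theta-\Theta_n\|\le C_g|\Win|\sqrt\eta,
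\end{equation}
where $C_g$ depends on $g$ and the class of $P'$, but not on $n$. Hence $\sqrt m\,\E'\|\Theta-\Theta_n\|\le C_g|\Win|^{3/2}\to0$.

Convergence in probability passes to $f\cdot P'$. Note that $\Theta$ is the same functional of the path in all models, since $c$ is the density of the continuous quadratic variation of $X$. Thus the infimum of $\E[1\wedge\sqrt m\,\|\Theta-\Theta_n\|]$ over $\Out$-measurable $\Theta_n$ has upper limit at most $\epsilon$ under $P$, for every $\epsilon>0$. This gives the required $\Theta_n$.

By (a), $\|R_m(\Xt)\|=O_p(\sqrt m)$. So $\Theta$ may be replaced by $\Theta_n$ in both normalized errors. Stable convergence is tested against bounded functions of $(\Env,Z)$, and by the approximation property these may be replaced by $\Out$-measurable ones. Part (a) now gives (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
We may assume $\rho\le\rho_0$. Let $S'(g)$ be the functional of the twin $Z'$. The frozen integral $\Theta_n$ is the same for $Z$ and $Z'$. By (\ref{freeze}), $\E\|S(g)-S'(g)\|\le C_g\tau(\rho)n^{-1/4}$. Apply the hypothesis to the twin, and then use Markov's inequality and Theorem \ref{thm:main}.
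\end{proof}

\section{Derivation for Theorems \ref{thm:sharp} and \ref{thm:memory}}
\subsection{The threshold}
Theorem \ref{thm:main} gives sufficiency. Necessity follows from the quantitative bound, applied along a subsequence. To prove that bound we may take $k=d=1$, since further coordinates can be independent Brownian motions with independent standard Gaussian noise.

\emph{Two models.} Fix $L\ge2$, and put $w=1/(Lm)$ and $\chi(u)=\frac14\sin(\pi u)\mathbf 1_{\{|u|\le1\}}$. Define
\[
e(t)=\sqrt w\,\sum_{i=0}^m(-1)^i\chi\big((t-t_i)/w\big).
\]
Then $|e|\le1/4$ and $|e(t)-e(s)|\le|t-s|^{1/2}$. Under $P_0$ let $c=1$, and under $P_1$ let $c=1+e$. In both models there is no drift and no jump, the noise is standard Gaussian, and $X_{-1}\sim\N(0,1+1/n)$. Both belong to $\mathcal P_\Lambda$.

\emph{Exact data.} The returns are independent centered Gaussian variables. Under $P_1$,
\[
m\operatorname{Var}(X_{t_i}-X_{t_{i-1}})=1+(-1)^{i-1}\pi^{-1}L^{-3/2}m^{-1/2}.
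\]
Consider the statistic $(2m)^{-1/2}\sum_{i=1}^m(-1)^{i-1}[m(X_{t_i}-X_{t_{i-1}})^2-1]$. Its limit is $\N(0,1)$ under $P_0$, and $\N(L^{-3/2}/(\pi\sqrt2),1)$ under $P_1$. So for an absolute constant $c_1\in(0,1)$,
\begin{equation}\label{clean}
\liminf\TV\big(\Law_0(\Xm),\Law_1(\Xm)\big)\ge c_1L^{-3/2}.
\end{equation}

\emph{Noisy data.} The data are equivalent to the vector formed by $Y_{-n}$ and the increments $Y_j-Y_{j-1}$. Under $P_0$ its covariance $\Sigma$ is tridiagonal, with diagonal entries $2+1/n$ and off-diagonal entries $-1$. Under $P_1$ the covariance is $\Sigma+D$, where
\[
D=\operatorname{diag}(e_j),\qquad e_j=F_j-F_{j-1},\qquad F_j=\int_{-\infty}^{j/n}e(t)\dd t.
\]
We have $\Sigma\succeq\I/n$ and $|e_j|\le1/(4n)$. So the eigenvalues of $\Sigma^{-1/2}D\Sigma^{-1/2}$ lie in $[-\frac14,\frac14]$, and
\[
\KL\big(\Law_1(Y),\Law_0(Y)\big)\le\operatorname{tr}\big(D\Sigma^{-1}D\Sigma^{-1}\big).
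\]

The matrix $\Sigma$ is a section of a Toeplitz operator on $\ell^2(\mathbb Z)$. The inverse of that operator has entries $\theta r^{|j-j'|}$, where
\[
r\in(0,1),\qquad r+r^{-1}=2+1/n,\qquad \theta=(r^{-1}-r)^{-1}\le\sqrt n/2.
\]
The inverse of a section is dominated by the corresponding section of the inverse. Also, $\operatorname{tr}(DBDB)=\|B^{1/2}DB^{1/2}\|_{\mathrm F}^2$ is increasing in $B\succeq0$. Let $\widehat F(x)=\sum_jF_je^{\mathrm ijx}$. Parseval's identity and $|1-r^2e^{\mathrm ix}|^2\ge r^2|1-e^{\mathrm ix}|^2$ give
\begin{align*}
\KL\le\theta^2\sum_{j,j'}e_je_{j'}r^{2|j-j'|}
&=\frac{\theta^2}{2\pi}\int_{-\pi}^{\pi}|\widehat F(x)|^2\,\frac{(1-r^4)\,|1-e^{\mathrm ix}|^2}{|1-r^2e^{\mathrm ix}|^2}\dd x\\
&\le\theta(2+1/n)\sum_jF_j^2\le\tfrac32\sqrt n\sum_jF_j^2.
\end{align*}

Since $\chi$ is odd, $F_j$ vanishes unless $j/n$ is within $w$ of some $t_i$. Moreover $|F_j|\le w^{3/2}$. Hence $\sum_jF_j^2\le2m(2nw+1)w^3$, and
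\[
\KL\le\frac{6n^{3/2}}{L^4m^3}+\frac{3\sqrt n}{L^3m^2}.
\]
The last term tends to zero. By Pinsker's inequality,
\begin{equation}\label{noisy}
\limsup\TV\big(\Law_0(Y),\Law_1(Y)\big)\le\sqrt3\,L^{-2}\rho_*^{-3/2}.
\end{equation}

A denoiser cannot increase total variation. So $2\liminf\delta_\Lambda$ is at least the right side of (\ref{clean}) minus that of (\ref{noisy}). Taking $L=12c_1^{-2}\rho_*^{-3}$ gives $\liminf\delta_\Lambda\ge c_1L^{-3/2}/4=c_0\rho_*^{9/2}$. \qed

\subsection{Unrestricted memory}
Note that $t_*\in[\frac12,\frac23]$. For a price vector $x=(x_0,\dots,x_m)$, let $x_*$ be its coordinate at $t_*$, and define
\[
\phi(x)=\mathbf 1\Big\{\sum_{t_i>t_*}(x_i-x_{i-1})^2>(1-t_*)+\tfrac14(1-t_*)^2\Big\}.
\]
Given $X_{t_*}$, the sum evaluated at $\Xm$ has mean $(1-t_*)+\frac12(1-t_*)^2f(X_{t_*})$ and variance $O(1/m)$. Let $\mathcal B_f=\{x:\phi(x)=f(x_*)\}$. By Chebyshev's inequality, $P_f(\Xm\in\mathcal B_f)\ge1-C/m$ for every $f$.

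Now draw $f$ at random, with independent fair values on the intervals $[j\epsilon,(j+1)\epsilon)$, $j\in\mathbb Z$. Then $f(X_{t_*})$ is a fair coin independent of $W$. So the joint law of $(X,Y,\Xt)$ does not depend on $\epsilon$.

Given this coin, $(X_{t_*},Y)$ is a nondegenerate Gaussian vector. Hence $X_{t_*}$ has a density given $Y$, and $\PP(\Xt_*=X_{t_*})=0$. The probability that $\Xt_*$ and $X_{t_*}$ fall in the same interval therefore tends to zero as $\epsilon\to0$.

When they fall in different intervals, $f(\Xt_*)$ is a fair coin given $(X,Y,\Xt)$. The average of $P_f(\Xt\in\mathcal B_f)$ over $f$ is thus at most $\frac12+o(1)$ as $\epsilon\to0$. Comparing this with the bound for $\Xm$ proves the theorem. \qed

\end{document}
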